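\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathtt{a}}
\newcommand{\hi}{\mathtt{b}}
\newcommand{\BR}{\texttt{BR-Async-Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof for Batched Robust $Q$-Learning\\
via One Exponential Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit asynchronous $Q$-learning when rewards are heavy-tailed and both
rewards and next states are subject to Huber contamination. Maity and Mitra
introduced the algorithm \BR{} for this problem and bounded its $\ell_\infty$
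error with high probability. We give a short proof of the same bound for the
same algorithm, with explicit constants. The proof includes the trimmed-mean
guarantee that the original analysis imports, and its only concentration tool
is an exponential inequality proved in a few lines. The key observation is that
a clean sample which clipping moves in the harmful direction can simply be
counted as corrupted. Clipping bias, sampling noise, and contamination are then
bounded in a single step.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent builds its value estimates from observed
rewards and transitions, and then uses those estimates as targets for later
updates. A few false observations can therefore affect the entire table learned
by $Q$-learning~\cite{watkins}. A natural defense is to replace raw observations
by robust estimates. The analysis of the resulting algorithm then inherits the
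analysis of the robust estimator, which is often the harder of the two.

\textbf{The Setting.} We consider a finite discounted Markov decision process
(MDP) in which one state-action pair is sampled at a time. Rewards need only have
finite variance. As in Huber's model~\cite{huber}, each reward and each next state
is handed to an adversary with some fixed probability. Maity and Mitra~\cite{MM}
proved that their epoch-based algorithm \BR{} learns the optimal state-action
value function at rate $\tilde{\mc O}(1/\sqrt T)$, up to a bias determined by the
two corruption probabilities. Our question is: \emph{How little is needed to prove
this from first principles?}

\textbf{Related Work.} The proof in~\cite{MM} combines four lemmas with a
two-part theorem on mean estimation. The part for bounded data is proved there
using the Bernstein and Hoeffding inequalities. The part for heavy-tailed data is
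taken from~\cite[Appendix~D]{MM2}, which adapts a theorem of Lugosi and
Mendelson~\cite{LM}. The proof of that theorem first locates the empirical
cutoffs. It then separately bounds the bias caused by clipping, the fluctuations
of the clipped clean sample, and the effect of corruption; see~\cite{RS} for a
correction to the bias step. A recent analysis of winsorized means~\cite{CHH} also
separates bias from fluctuations. For the classical trimmed mean, Oliveira,
Orenstein, and Rico~\cite{OOR} condition on order statistics, estimate the mean,
variance, and width of the conditional law, and apply Bernstein's inequality. We
know of no proof of the guarantee for \BR{} other than the original one.

Our tool comes from a different line of work. Catoni~\cite{catoni} analyzed
$M$-estimators by bounding the exponential of an influence function by a
quadratic. Wang and Ramdas~\cite[Lemma~3]{WR} showed that, for a bounded influence
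function, contamination at rate $\varepsilon$ adds only $\mc O(\varepsilon)$ to
this exponential moment; see also~\cite{bhatt}. Lemma~\ref{lem:exp} below is a
variant of their inequality, based on a quadratic bound familiar from proofs of
Freedman-type inequalities~\cite{beyg}. We keep from~\cite{LM} the idea of
replacing empirical cutoffs by deterministic ones through monotonicity. We keep
from~\cite{MM} the boundedness argument and the final contraction recursion, which
is in the spirit of phased $Q$-learning~\cite{KS}. This note adds the following.

$\bullet$ \textbf{A shorter analysis of the trimmed mean.} In an upper bound on
the estimate, clipping from above only helps. The clean samples that may be
clipped from below are rare, so we treat them as corrupted. This proves
Theorem~\ref{thm:trim} without estimating the mean or variance of a clipped
distribution, and without counting corrupted samples.

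$\bullet$ \textbf{One inequality for the whole proof.} The same lemma also
controls the visit counts and the look-ahead averages. We obtain the main theorem
of~\cite{MM}, stated here as Theorem~\ref{thm:main}, without citing any
concentration or robust estimation result.

\section{Background and Problem Formulation}
\label{sec:model}
Let $(\mc S,\mc A,\mc P,R,\gamma)$ be an MDP with finite state and action spaces
and discount factor $\gamma\in(0,1)$. The reward at $(s,a)$ has law $\mc R(s,a)$,
with mean $R(s,a)\in[-\bar R,\bar R]$ and variance at most $\bar\sigma^2$. Here
$\bar R,\bar\sigma\ge1$, and $\tilde\sigma:=\max\{\bar R,\bar\sigma\}$. The
Bellman optimality operator
\[
(\mc TQ)(s,a):=R(s,a)+\gamma\,\E_{s'\sim\mc P(\cdot\mid s,a)}
\Big[\max_{a'}Q(s',a')\Big]
\]
is a $\gamma$-contraction for $\|\cdot\|_\infty$, and its fixed point is the
optimal state-action value function $Q^*$. Data come from a behavior policy $\mu$
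that gives every action positive probability in every state.

\begin{assumption}\label{ass}
Under $\mu$, the state process is an irreducible, aperiodic Markov chain.
\end{assumption}

Write $\pi$ for its stationary law, $\lambda(s,a):=\pi(s)\mu(a\mid s)$, and
$\lambda_{\min}:=\min_{s,a}\lambda(s,a)>0$.

\textbf{Adversarially Corrupted Observation Model.} We use the i.i.d.\ sampling
model of~\cite{MM}. At time $t$, independently of the past, nature draws
$(s_t,a_t)\sim\lambda$, a reward $r_t\sim\mc R(s_t,a_t)$, and a successor
$s_t'\sim\mc P(\cdot\mid s_t,a_t)$. Independently of these draws and of the past,
it tosses two coins $Y_{t,1}\sim\texttt{Bern}(\varepsilon_{\mc R})$ and
$Y_{t,2}\sim\texttt{Bern}(\varepsilon_{\mc Y})$, where
$\varepsilon_{\mc R},\varepsilon_{\mc Y}\in[0,1/2)$. The two coins may be
correlated with each other. The learner sees
$(s_t,a_t,\widetilde r_t,\widetilde s_t')$, where
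\[
\widetilde r_t=r_t\ \text{ if }Y_{t,1}=0,
\qquad
\widetilde s_t'=s_t'\ \text{ if }Y_{t,2}=0.
\]
When a coin equals $1$, an adversary who knows the history chooses the
corresponding observation freely, in $\mathbb R$ or in $\mc S$.

\begin{problem}
Bound, with probability at least $1-\delta$, the $\ell_\infty$ distance between
$Q^*$ and the table that \BR{} computes from $T$ such observations.
\end{problem}

\section{Robust Estimation under Huber Corruption}
Every probabilistic estimate in this note comes from the following lemma. One
should think of $Z_i$ as a clean quantity, of $W_i$ as its observed counterpart,
and of $J_i$ as a flag marking the samples that we give up on.

\begin{lemma}[\textbf{Exponential Inequality}]\label{lem:exp}
Let $(Z_i,J_i)$, $1\le i\le m$, be i.i.d.\ pairs with $\E Z_1^2<\infty$ and
$J_i\in\{0,1\}$. Let $W_1,\dots,W_m$ be random variables, with arbitrary
dependence, such that $W_i\le1$ always and $W_i\le Z_i$ whenever $J_i=0$. Then
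for every $L>0$, with probability at least $1-e^{-L}$,
\[
\frac1m\sum_{i=1}^mW_i<\E[Z_1+Z_1^2]+2\,\Prob(J_1=1)+\frac Lm .
\]
\end{lemma}

\begin{proof}
For every real $z$ we have $e^{\min\{z,1\}}\le1+z+z^2$ and $e<11/4\le3+z+z^2$.
Hence
\[
e^{W_i}\le1+Z_i+Z_i^2+2J_i .
\]
The right-hand sides are independent, with mean $1+c\le e^c$, where
$c:=\E[Z_1+Z_1^2+2J_1]$. Thus $\E\exp(\sum_iW_i)\le e^{mc}$, and Markov's
inequality gives $\Prob(\sum_iW_i\ge mc+L)\le e^{-L}$.
\end{proof}

We next recall the estimator of~\cite{LM}. Let
$\phi_{\lo,\hi}(x):=\min\{\max\{x,\lo\},\hi\}$, and note that this expression is
nondecreasing in both $\lo$ and $\hi$. Take a list
$\mc D=(\widetilde X_1,\dots,\widetilde X_M)$ with $M\ge2$, and a level
$\zeta\in(0,1/2]$. Let $\mc D_1$ consist of the first $n:=\lfloor M/2\rfloor$
entries and $\mc D_2$ of the rest. Let $\lo\le\hi$ be the $\lceil\zeta n\rceil$-th
and $\lceil(1-\zeta)n\rceil$-th smallest entries of $\mc D_1$. Then
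\[
\texttt{TRIM}[\mc D,\zeta]:=\frac1{|\mc D_2|}\sum_{x\in\mc D_2}\phi_{\lo,\hi}(x).
\]

\begin{theorem}[\textbf{Trimmed Mean}]\label{thm:trim}
Let $(X_i,Y_i)$, $1\le i\le M$, be i.i.d.\ pairs, where $X_i$ has mean $\nu$ and
variance at most $\sigma^2$ for some $\sigma>0$, and
$Y_i\sim\textup{\texttt{Bern}}(\varepsilon)$. Let $\widetilde X_i=X_i$ when
$Y_i=0$, and let $\widetilde X_i$ be arbitrary otherwise. If $L>0$ and
\begin{equation}\label{eq:level}
2\varepsilon+L/n\le\zeta/2,
\end{equation}
then $|\textup{\texttt{TRIM}}[\mc D,\zeta]-\nu|\le18\,\sigma\sqrt\zeta$ with
probability at least $1-6e^{-L}$.
\end{theorem}

The proof applies Lemma~\ref{lem:exp} three times for each tail, and is given in
full in Appendix~\ref{sec:app}. The law of $X_i$ may have atoms.

\section{The Algorithm}
\label{sec:alg}
We now describe \BR{}~\cite{MM}. The horizon $T=KH$ is cut into epochs
$\mc I_k=\{kH,\dots,(k+1)H-1\}$, for $0\le k<K$. Given $\delta\in(0,1)$, set
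\[
L:=\log\frac{32T|\mc S||\mc A|}{\delta},\qquad
\eta:=\sqrt{\frac{L}{\lambda_{\min}H}},\qquad
G:=\mc C\bar\sigma\big(\sqrt2\,\eta+\sqrt{\varepsilon_{\mc R}}\big)+\tilde\sigma,
\qquad B:=\frac{3\mc C\tilde\sigma}{1-\gamma}.
\]
In~\cite{MM}, $\mc C\ge1$ is a particular universal constant; our proof works for
any $\mc C\ge1$. The algorithm starts from $Q_0=0$. In epoch $k$, with
$V_k(s):=\max_aQ_k(s,a)$, it does the following for every pair $(s,a)$.

$\bullet$ \textbf{Batch Estimation.} Let $N$ be the number of visits to $(s,a)$
during $\mc I_k$, and let $\mc D_k(s,a)$ list the rewards observed at those
visits. The reward estimate is
\begin{equation}\label{eq:zeta}
\widehat R_k(s,a):=\texttt{TRIM}[\mc D_k(s,a),\zeta],\qquad
\zeta:=\min\Big\{12\varepsilon_{\mc R}+\frac{152L}{N},\ \frac12\Big\}.
\end{equation}
The look-ahead estimate $\widehat\mu_k(s,a)$ is the average of
$\phi_{-B,B}(V_k(\widetilde s_t'))$ over the same visits. An estimate for which
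there are too few samples is set to $0$.

$\bullet$ \textbf{Clipped Update.} With step size $\alpha$, the new entry is
\begin{align*}
Q_{k+1}(s,a)&:=(1-\alpha)Q_k(s,a)+\alpha\,(\widehat{\mc T}_kQ_k)(s,a),
\quad\text{where}\\
(\widehat{\mc T}_kQ_k)(s,a)&:=\phi_{-G,G}\big(\widehat R_k(s,a)\big)
+\gamma\,\widehat\mu_k(s,a).
\end{align*}

\begin{remark}\label{rem:conv}
In~\cite{MM}, $L$ is written $\log(8/\delta_1)$, and the trimming level is
$8\bar\varepsilon+24L/N$ with $\bar\varepsilon=3\varepsilon_{\mc R}/2+16L/N$. This
equals the first entry of the minimum in~\eqref{eq:zeta}. The estimator there
requires $\lo<\hi$, hence a level below $1/2$, and rounding is left unspecified.
Our rounding and our cap at $1/2$ only complete that definition: they change
nothing when it applies. Also, \cite{MM} assumes $\bar\varepsilon\le1/8$
throughout. We use only its consequence $\varepsilon_{\mc R}\le1/12$.
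\end{remark}

\section{Main Result and Discussion}
Let $e_k:=Q_k-Q^*$ denote the error after $k$ epochs.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\varepsilon_{\mc R}\le1/12$,
$\delta\in(0,1)$, and $T\ge2$. Suppose that
\[
K=\Big\lceil\frac{2\log T}{1-\gamma}\Big\rceil,\qquad
\alpha=\frac{\log T}{(1-\gamma)K},\qquad
T\ge K\Big\lceil\frac{64}{\lambda_{\min}}
\log\frac{8T|\mc S||\mc A|}{\delta}\Big\rceil .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\|e_K\|_\infty\le\frac{\|e_0\|_\infty}{T}
+\frac{\mc C\tilde\sigma\,(332\,\eta+6\,\varepsilon_{\mc Y})}{(1-\gamma)^2}
+\frac{63\,\bar\sigma\sqrt{\varepsilon_{\mc R}}}{1-\gamma}.
\end{equation}
In particular, with implied constants that depend only on $\mc C$,
\begin{equation}\label{eq:main}
\|e_K\|_\infty\le\frac{\|e_0\|_\infty}{T}
+\mc O\!\left(\frac{\tilde\sigma}{(1-\gamma)^{5/2}}
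\sqrt{\frac{\log T\,\log(T|\mc S||\mc A|/\delta)}{\lambda_{\min}T}}\right)
+\mc O\!\left(\frac{\tilde\sigma\,\varepsilon_{\mc Y}}{(1-\gamma)^2}\vee
\frac{\bar\sigma\sqrt{\varepsilon_{\mc R}}}{1-\gamma}\right).
\end{equation}
\end{theorem}

\textbf{Discussion of Theorem~\ref{thm:main}.} We compare the statement and the
proof with those in~\cite{MM}.

$\bullet$ \textbf{The statement.} The bound~\eqref{eq:main} is Theorem~2
of~\cite{MM}, with the same number of epochs, step size, and sample-size
condition. The restriction on $\varepsilon_{\mc R}$ follows from the standing
assumption of that paper (Remark~\ref{rem:conv}). As there, the state-corruption
term is linear in $\varepsilon_{\mc Y}$, the reward-corruption term involves
$\bar\sigma$ rather than $\tilde\sigma$, and neither depends on $\lambda_{\min}$.

$\bullet$ \textbf{The proof.} The separate estimates of bias, fluctuations, and
corruption for the trimmed mean are replaced by the single line~\eqref{eq:key}.
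Corruption enters only through an expectation, so we need no event controlling the
number of corrupted samples and no conditioning on the number of clean ones. No
second estimation theorem is needed for the look-ahead term. Finally, we condition
once on the pairs visited in an epoch, which handles the random sample size for
both estimators together.

\section{Main Convergence Analysis}
Throughout this section, the hypotheses of Theorem~\ref{thm:main} are in force. We
begin with two deterministic facts. Put $x:=T|\mc S||\mc A|/\delta\ge2$. Then
$L=\log(32x)\le\frac32\log(8x)$, so the condition on $T=KH$ gives
\begin{equation}\label{eq:H}
\lambda_{\min}H\ge40L .
\end{equation}
Hence $\sqrt2\,\eta\le1$ and $\bar R\le G\le3\mc C\tilde\sigma=(1-\gamma)B$. Every
entry of $\widehat{\mc T}_kQ_k$ is therefore at most $G+\gamma B\le B$ in absolute
value. Since $Q_0=0$ and $0<\alpha\le1/2$, it follows that
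\begin{equation}\label{eq:bounded}
\|Q_k\|_\infty\le B\quad\text{for all }k .
\end{equation}
We now bound the error made in one entry during one epoch.

\begin{lemma}[\textbf{Operator Estimation Error}]\label{lem:epoch}
For each $k$ and $(s,a)$, with probability at least $1-9e^{-L}$,
\[
\big|(\widehat{\mc T}_kQ_k-\mc TQ_k)(s,a)\big|\le
\Delta:=\bar\sigma\big(63\sqrt{\varepsilon_{\mc R}}+314\,\eta\big)
+B\big(2\varepsilon_{\mc Y}+6\eta\big).
\]
\end{lemma}

\begin{proof}
\emph{Visits.} Apply Lemma~\ref{lem:exp} over $t\in\mc I_k$, with
$W_t=Z_t=-\frac14\one\{(s_t,a_t)=(s,a)\}$ and $J_t=0$. Here
$\E[Z_t+Z_t^2]=-\frac3{16}\lambda(s,a)$, so $N>\frac34\lambda_{\min}H-4L$ except
with probability $e^{-L}$. By~\eqref{eq:H}, this implies
\begin{equation}\label{eq:N}
N\ge26L\qquad\text{and}\qquad L/N\le2\eta^2 .
\end{equation}
Condition on the history before epoch $k$ and on any sequence
$(s_t,a_t)_{t\in\mc I_k}$ satisfying~\eqref{eq:N}. This fixes $Q_k$, $\zeta$, and
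the $N$ times at which $(s,a)$ is visited. Over those times, the pairs
$(r_t,Y_{t,1})$ are i.i.d.\ with law
$\mc R(s,a)\otimes\texttt{Bern}(\varepsilon_{\mc R})$, and the pairs
$(s_t',Y_{t,2})$ are i.i.d.\ with law
$\mc P(\cdot\mid s,a)\otimes\texttt{Bern}(\varepsilon_{\mc Y})$. The remaining
probabilities in this proof are conditional.

\emph{Reward.} Since $N\ge26L$ and $L\ge1$, we have
$n=\lfloor N/2\rfloor\ge\max\{N/3,12L\}$. Thus
\[
2\varepsilon_{\mc R}+\frac Ln\le
\min\Big\{2\varepsilon_{\mc R}+\frac{3L}N,\ \frac16+\frac1{12}\Big\}\le\frac\zeta2 .
\]
By Theorem~\ref{thm:trim}, except with probability $6e^{-L}$,
\[
|\widehat R_k(s,a)-R(s,a)|\le18\bar\sigma\sqrt{12\varepsilon_{\mc R}+304\eta^2}
\le\bar\sigma\big(63\sqrt{\varepsilon_{\mc R}}+314\,\eta\big).
\]
Applying $\phi_{-G,G}$ to the estimate cannot increase this error, because
$|R(s,a)|\le G$.

\emph{Look-ahead.} By~\eqref{eq:bounded}, $\widehat\mu_k(s,a)$ is the plain average
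of the values $V_k(\widetilde s_t')$. Let
$\mu_k(s,a):=\E_{s'\sim\mc P(\cdot\mid s,a)}V_k(s')$ and $\theta:=\sqrt{L/N}\le1$.
For either sign, put $f(s'):=\pm\theta\,(V_k(s')-\mu_k(s,a))/(2B)$, so that
$|f|\le\theta$ and $\E f(s_t')=0$. Apply Lemma~\ref{lem:exp} over the $N$ visits,
with
\[
W_t=f(\widetilde s_t'),\qquad Z_t=(1-Y_{t,2})f(s_t')+\theta\,Y_{t,2},\qquad J_t=0 .
\]
Since $\E Z_t=\theta\varepsilon_{\mc Y}$ and $Z_t^2\le\theta^2$, the lemma bounds
the average of the $W_t$ by $\theta\varepsilon_{\mc Y}+2\theta^2$. Using both
signs, we get, except with probability $2e^{-L}$,
\[
|\widehat\mu_k(s,a)-\mu_k(s,a)|\le2B(\varepsilon_{\mc Y}+2\theta)
\le B(2\varepsilon_{\mc Y}+6\eta).
\]
As $(\mc TQ_k)(s,a)=R(s,a)+\gamma\mu_k(s,a)$, the claim follows by adding the two
errors and the three failure probabilities.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $9e^{-L}K|\mc S||\mc A|\le\delta$, Lemma~\ref{lem:epoch} and a union bound
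show that, with probability at least $1-\delta$, we have
$\|\widehat{\mc T}_kQ_k-\mc TQ_k\|_\infty\le\Delta$ for all $k<K$. On this event,
the identity
\[
e_{k+1}=(1-\alpha)e_k+\alpha(\mc TQ_k-\mc TQ^*)
+\alpha(\widehat{\mc T}_kQ_k-\mc TQ_k)
\]
gives $\|e_{k+1}\|_\infty\le(1-\alpha(1-\gamma))\|e_k\|_\infty+\alpha\Delta$.
Therefore
\[
\|e_K\|_\infty\le e^{-\alpha(1-\gamma)K}\|e_0\|_\infty+\frac{\Delta}{1-\gamma}
=\frac{\|e_0\|_\infty}{T}+\frac{\Delta}{1-\gamma}.
\]
Substituting $\Delta$ and $B$ yields~\eqref{eq:explicit}. Finally,
$\eta^2=LK/(\lambda_{\min}T)$, where $L\le6\log x$ and $K\le4\log T/(1-\gamma)$.
This gives~\eqref{eq:main}.
\end{proof}

\section{Conclusion}
The finite-time guarantee for \BR{}, including the robust estimation result on
which it rests, follows from one exponential inequality and the Bellman
contraction. Most of the saving comes from treating the samples lifted by clipping
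in the same way as those altered by the adversary. Our proof, like the theorem it
establishes, concerns i.i.d.\ sampling. It would be useful to know whether a single
Markovian trajectory admits an equally short treatment.

\appendix
\section{Proof of Theorem~\ref{thm:trim}}
\label{sec:app}
The estimator commutes with increasing affine maps of the data. After applying
$y\mapsto(y-\nu)\sqrt\zeta/(2\sigma)$, we may assume that $\E X_1=0$ and
$\E X_1^2\le\zeta/4$. We must then show that
$\widehat\nu:=\texttt{TRIM}[\mc D,\zeta]$ satisfies $|\widehat\nu|\le9\zeta$.

Write $F(I)$ for the fraction of the entries of $\mc D_1$ that lie in $I$. All we
use about the cutoffs is that $\lo\le\hi$ and
\begin{equation}\label{eq:cut}
F\big((-\infty,\lo)\big)\le\zeta\le F\big((-\infty,\lo]\big),\qquad
F\big((\hi,\infty)\big)\le\zeta\le F\big([\hi,\infty)\big).
\end{equation}
If $4\zeta<1$, let $u$ be a $4\zeta$-quantile of $X_1$, so that
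$\Prob(X_1<u)\le4\zeta\le\Prob(X_1\le u)$. Otherwise let $u=+\infty$; the first of
these two inequalities still holds. Each of the next three steps uses
Lemma~\ref{lem:exp} together with~\eqref{eq:level}, and fails with probability at
most $e^{-L}$.

\emph{Step 1: $\hi\le1$.} On $\mc D_1$, take $W_i=\one\{\widetilde X_i>1\}$,
$Z_i=\one\{X_i>1\}$, and $J_i=Y_i$. Then
\[
F\big((1,\infty)\big)<2\,\Prob(X_1>1)+\zeta/2\le2\,\E X_1^2+\zeta/2\le\zeta ,
\]
so $\hi\le1$ by~\eqref{eq:cut}.

\emph{Step 2: $\lo\le u$.} We may assume that $u$ is finite. On $\mc D_1$, take
$W_i=-\frac12\one\{\widetilde X_i\le u\}$, $Z_i=-\frac12\one\{X_i\le u\}$, and
$J_i=Y_i$. Then
\[
-\tfrac12F\big((-\infty,u]\big)<-\tfrac14\Prob(X_1\le u)+\zeta/2\le-\zeta/2 .
\]
Thus $F((-\infty,u])>\zeta$, and $\lo\le u$ by~\eqref{eq:cut}.

\emph{Step 3: samples below $u$ count as corrupted.} On $\mc D_2$, take
\[
W_i=\phi_{u,1}(\widetilde X_i),\qquad Z_i=X_i,\qquad
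J_i=\one\{Y_i=1\text{ or }X_i<u\}.
\]
We always have $W_i\le1$, and $J_i=0$ implies $W_i=\min\{X_i,1\}\le Z_i$. Since
$|\mc D_2|\ge n$, the lemma gives
\begin{equation}\label{eq:key}
\frac1{|\mc D_2|}\sum_{y\in\mc D_2}\phi_{u,1}(y)
<\frac\zeta4+2(\varepsilon+4\zeta)+\frac Ln<9\zeta .
\end{equation}

When all three steps succeed, $\phi_{\lo,\hi}\le\phi_{u,1}$ pointwise, and hence
$\widehat\nu<9\zeta$. For the other tail, negate the data. The cutoffs
$-\hi\le-\lo$ satisfy~\eqref{eq:cut} for the negated list, and
$\phi_{-\hi,-\lo}(-y)=-\phi_{\lo,\hi}(y)$. The same three steps therefore give
$-\widehat\nu<9\zeta$. The total failure probability is at most $6e^{-L}$. \qed

\end{document}
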